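# Scaling of learning time for growing receptive fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear Hebbian neuron with $N$ inputs needs about $N^3$ samples to find a symmetric sparse feature, and this cost has been proposed as a reason for small receptive fields. We determine how much of it can be avoided when the feature is known to be localized. We consider one log-concave non-Gaussian source in otherwise Gaussian, whitened input, and describe its localization by a known envelope of energies. For every envelope we give an explicit learning time, which a local rule with a growing receptive field attains up to logarithmic factors. Up to such factors, no procedure that sees only the neuron's outputs and mini-batch sums of its Hebbian terms is faster, whatever its memory and computation. This assumes nonlinearities of polynomial growth and batches that are not too small ($N$ samples always suffice). The same lower bound holds for online rules with a few groups of synapses. For a Laplacian source and energies decaying as $j^{-\alpha}$ with $0\le\alpha<1$, the time scales as $N^{3-2\alpha}$ up to $\alpha=1/2$, as $N^{4-4\alpha}$ up to $\alpha=3/4$, and linearly beyond. A feature that occupies a constant fraction of the synapses can therefore be learned in linear time.

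## 1 Introduction

A neuron with many synapses can represent many features, but is slow to find one. Random weights barely overlap with a hidden feature, and at small overlap the Hebbian signal is buried in noise. Brito [1] turned this observation into scaling laws, using a one-dimensional approximation of the dynamics. With $N$ inputs and $K$ features, the learning time is $N^3/\log^2K$ for symmetric sources and $N^2/\log K$ for asymmetric ones. He suggested that these laws explain localized receptive fields and limit the number of synapses per neuron.

The model behind these laws treats all inputs alike. Restricting a receptive field is useful, however, when some inputs carry more of the feature than others. A neuron can then give different synapses different learning rates, add synapses or prune them. Existing analyses of gradient descent cover isotropic inputs [2–5] or inputs with a fixed anisotropy [6, 7]. They do not identify the best that all such strategies can do.

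Here we answer this question for a single feature. We find one formula that gives the optimal mini-batch learning time for every localization profile, up to logarithmic factors. The main contribution is the lower bound, which allows arbitrary adaptive use of the Hebbian updates. The matching rule is simple: it starts from one synapse and widens its receptive field on a fixed schedule.

## 2 Results

### 2.1 A localized feature in whitened input

The inputs are independent copies of

$$\mathbf x=l\,\mathbf a+(I-\mathbf a\mathbf a^T)\,\mathbf g,\qquad \mathbf g\sim\mathcal N(0,I_N),\tag{1}$$

where the feature $\mathbf a$ is an unknown unit vector. This is the model of [1] with $K=1$. The source $l$ is independent of $\mathbf g$ and has a non-Gaussian log-concave density with mean zero and variance one. Let $k\ge3$ be the order of its first nonzero cumulant $\kappa_k$ beyond the variance. The Laplacian source of [1] has $k=4$, and its $\chi^2$ source has $k=3$.

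An *envelope* is a sequence $c_1\ge\dots\ge c_N>0$ with sum one. The learner knows that the feature is at least as localized as the envelope:

$$a_1^2+\dots+a_n^2\ \ge\ c_1+\dots+c_n\qquad\text{for every }n.\tag{2}$$

Our upper bounds hold for every feature satisfying Eq. 2. Our lower bounds already hold for the *random-sign feature* $a_j=\pm\sqrt{c_j}$, with independent fair signs.

### 2.2 Two classes of Hebbian learners

**Batch learners.** In each round the learner chooses unit weights $\mathbf w$, a nonlinearity $f$ and a batch size $n\ge1/c_1$. Note that $1/c_1\le N$. From $n$ fresh inputs it receives

$$y_t=\mathbf w^T\mathbf x_t\quad(t=1,\dots,n),\qquad \mathbf h=\sum_{t=1}^n f(y_t)\,\mathbf x_t.$$

Its choices and its final unit vector $\hat{\mathbf w}$ are arbitrary, possibly random, functions of everything received so far. It uses at most $T$ inputs in total.

We require $\mathbb Ef(g)^2=1$ for a standard normal $g$, and $|f(y)|\le A(1+|y|)^A$. The constant $A\ge1$ is fixed, and large enough to admit multiples of the rectifier of [1] and of the Hermite polynomial $\mathrm{He}_{k-1}$. The class contains normalized mini-batch gradient methods with momentum, adaptive synapse-specific rates, pruning and regrowth.

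**Online rules.** The connected synapses form at most $\log^2N$ fixed, disjoint groups $E$. Each group has a unit weight vector $\mathbf w_E$, initialized independently of $\mathbf a$. After every input,

$$\mathbf w_E\leftarrow\frac{\nu_E\mathbf w_E+\eta_E\mathbf x_E}{|\nu_E\mathbf w_E+\eta_E\mathbf x_E|},$$

where $\mathbf x_E$ is the restriction of $\mathbf x$ to $E$. The scalars $\nu_E,\eta_E$ are arbitrary functions of the past and of the current outputs $\mathbf w_{E'}^T\mathbf x$ of all groups. The final $\hat{\mathbf w}$ is any unit linear combination of the $\mathbf w_E$. The rule of [1], with any learning rate schedule, is an online rule with one group.

### 2.3 Learning time for an arbitrary envelope

For a target squared overlap $\theta\in(0,1)$, define

$$q(\gamma)=\sum_{j=1}^Nc_j\min(1,\gamma c_j),\qquad \tau=\max_{\gamma\ge0:\ q(\gamma)\le\theta}\ \frac{\gamma}{\big(c_1+q(\gamma)\big)^{k-1}}.\tag{3}$$

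Informally, $\gamma$ is the signal-to-noise ratio accumulated by the Hebbian terms. It buys a squared overlap $q(\gamma)$, beyond the $c_1$ available without learning. At overlap $d$, each input adds about $d^{2k-2}$ to $\gamma$. Thus $\tau$ is the duration of the slowest stage.

**Theorem 1.** *Fix the source law, $A$, $\theta\in(0,1)$ and $\delta\in(0,1/2)$. There are constants $C_0,C_1$, with $C_0$ depending only on $k$ and $A$, such that the following holds for all large $N$ and every envelope with $c_1\le\theta$.*

*(a) One batch learner, the growing rule below, uses at most $C_1\tau\log^2N$ inputs. For every feature satisfying Eq. 2, it reaches $(\hat{\mathbf w}^T\mathbf a)^2\ge\theta-\delta$ with probability at least $1-\delta$.*

*(b) If $T\le\tau/\log^{C_0}N$, every batch learner and every online rule has $\mathbb E(\hat{\mathbf w}^T\mathbf a)^2\le\theta+\delta$ on the random-sign feature.*

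The *growing rule* starts with all weight on the first synapse. Stage $s=1,2,\dots$ has target $q_s=\min(2^sc_1,\theta)$, and $\gamma_s$ solves $q(\gamma_s)=q_s$. During the stage, each synapse sums its own Hebbian term. At its end, the weights are set to

$$w_j\ \propto\ \min(1,\gamma_sc_j)\sum_t\mathrm{He}_{k-1}(y_t)\,x_{t,j}\tag{4}$$

and normalized. The rule stops after the first stage with $q_s=\theta$. The nonlinearity is $y^3-3y$ for $k=4$ and $y^2-1$ for $k=3$. Synapses with $c_j\ge1/\gamma_s$ have full gain, and this core widens from stage to stage.

A flat envelope gives $\tau\asymp N^{k-1}$, the exponents of [1]. An envelope with one entry $d_0^2\in[1/N,\theta/2]$ and a flat remainder gives $\tau\asymp N/d_0^{2k-4}$, the dependence on initial overlap found there. In both cases, Theorem 1 rules out a polynomial improvement by any batch learner.

### 2.4 Three regimes for power-law envelopes

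Let $c_j\propto j^{-\alpha}$ with $0\le\alpha<1$. On a two-dimensional sheet of inputs, this is an amplitude falling as $r^{-\alpha}$ with distance $r$ from the center. Any $o(N)$ inputs carry a vanishing share of the envelope, so a neuron needs of order $N$ synapses to represent the random-sign feature. Define

$$e_k(\alpha)=\begin{cases}k-1-(k-2)\alpha,&0\le\alpha\le1/2,\\ k(1-\alpha),&1/2\le\alpha\le1-1/k,\\ 1,&1-1/k\le\alpha<1.\end{cases}$$

We say that a learner *fails* if $\mathbb E(\hat{\mathbf w}^T\mathbf a)^2\to0$ on the random-sign feature.

**Corollary 2.** *Fix $\alpha\in[0,1)$ and $\varepsilon>0$.*

*(a) The growing rule needs $N^{e_k(\alpha)+o(1)}$ inputs, and $O(N)$ inputs if $\alpha>1-1/k$.*

*(b) Every batch learner and every online rule fails if $T\le N^{e_k(\alpha)-\varepsilon}$.*

*(c) An online rule with one group, that is, with a fixed and uniformly plastic receptive field, fails if $T\le N^{k-1-(k-2)\alpha-\varepsilon}$. From uniformly random initial weights it fails if $T\le N^{k-1-\varepsilon}$.*

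For a Laplacian source we obtain the following times, up to factors $N^{o(1)}$.

| Envelope | Fixed field, random start | Fixed field, best start | Growing field |
|---|---|---|---|
| $0\le\alpha\le1/2$ | $\ge N^3$ | $\ge N^{3-2\alpha}$ | $N^{3-2\alpha}$ |
| $1/2\le\alpha\le3/4$ | $\ge N^3$ | $\ge N^{3-2\alpha}$ | $N^{4-4\alpha}$ |
| $3/4\le\alpha<1$ | $\ge N^3$ | $\ge N^{3-2\alpha}$ | $N$ |

### 2.5 Comparison with learners that see the raw inputs

Two standard calculations give a meaning to the transitions at $\alpha=1/2$ and $\alpha=1-1/k$.

**Proposition 3.** *Consider the random-sign feature for a power-law envelope.*

*(a) Every estimator based on $T=o(N)$ raw inputs fails.*

*(b) Let $\alpha\ge1/2$ and $T\le N^{k(1-\alpha)-\varepsilon}$ for a fixed $\varepsilon>0$. For every polynomial of degree $N^{o(1)}$ in the raw inputs, its means under Eq. 1 and under pure Gaussian input differ by $o(1)$ times its Gaussian standard deviation.*

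In the third regime, the growing rule is thus optimal among all estimators. In the second, it matches the low-degree detection bound. That is evidence, though not proof, that no efficient algorithm has a smaller exponent.

## 3 Discussion

### 3.1 Implications for receptive fields and the number of synapses

Our results support the limitation proposed in [1] when nothing distinguishes the inputs. With localization, the cost of many synapses depends on the order in which they are recruited. At $\alpha=3/4$, the same feature requires about $N^3$ inputs from a random start in a fixed field, and about $N$ inputs with growth. Shrinking a fixed field does not change the exponent, because a small field cannot represent the feature.

Batch learners may work in any orthonormal basis. If the envelope describes spatial frequencies, the growing rule proceeds from coarse to fine. The benefit of starting small is an old idea [15]. In this model, Eq. 3 quantifies it.

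### 3.2 Relation to earlier work

Cubic escape times for Hebbian independent component analysis go back to Rattray [2]. Rigorous $N^{k-1}$ bounds for stochastic gradient descent were obtained by Ben Arous, Gheissari and Jagannath [3], applied to non-Gaussian inputs in [4], and extended to broad classes of networks in [5]. Our proof for online rules adapts their comparison of drift and noise to each group of synapses.

Mousavi-Hosseini et al. [6] and Braun et al. [7] study supervised models with anisotropic input covariance, and show that alignment with the target can accelerate gradient learning. The latter also give a correlational statistical query lower bound. A fixed gain profile plays a similar role to a fixed covariance. Theorem 1 optimizes over all adaptive profiles and gives matching bounds for every envelope. We know of no earlier result of this kind.

Eq. 4 is a fixed-point step of Hyvärinen and Oja [8] followed by shrinkage adapted to the prior, a combination familiar from message passing [9]. Limiting the information gained while the overlap stays small is the strategy of lower bounds for eigenvector queries [10] and ridge bandits [11].

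Counting total information is not enough here, because it would let the learner spend everything on the strongest synapses. For $k=4$ and $\alpha=1/2$ it gives $N^{3/2}$ instead of $N^2$. The additional step is to bound the information about each initial segment of synapses, and to close these bounds against each other (Eqs. 10 and 11).

### 3.3 Limitations

We treat one feature with a known envelope, and we do not determine the logarithmic factors. The upper bound is attained by a batch learner. For online rules we prove only the lower bound.

Some restriction on batch size is necessary. With $n=1$ and $f=1$ the learner would see the raw inputs, from which exhaustive search can succeed at linear sample size [13, 14]. Our condition $n\ge1/c_1$ need not be the weakest possible. Methods that probe each input with many weight vectors, such as the smoothed loss of [4], lie outside both classes and reach about $N^2$ samples without localization.

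## 4 Methods

### 4.1 Conventions

We write $L=\log N$ and take $N$ large. A quantity is *negligible* if it is smaller than every inverse power of $N$. Constants $C$ may change from line to line. We write $\varphi$ for the standard normal density and $\|\cdot\|$ for the operator norm.

A log-concave density with variance $\sigma^2$ is unimodal and at most $1/\sigma$, and our source satisfies $\mathbb P(|l|>t)\le e^{1-t}$ [16]. Hence $\Phi(t)=e^{-t^2/2}\,\mathbb Ee^{tl}$ is analytic for $|\mathrm{Re}\,t|\le1/2$. On this strip,

$$|\Phi(t)|\le Ce^{(\mathrm{Im}\,t)^2/2},\qquad\text{and}\qquad\Phi(t)=1+O(|t|^k)\ \text{ for }|t|\le1/2.\tag{5}$$

Since $1-q(\gamma)=\sum_jc_j(1-\gamma c_j)_+\le N/(4\gamma)$, the maximum in Eq. 3 is over $\gamma=O(N)$. In particular $\tau=O(N^k)$, so we may assume $T\le N^{k+1}$ in all lower bounds.

### 4.2 Learning time of the growing rule

For small $\mathbf v$, Eq. 1 gives $\mathbb E\exp(\mathbf v^T\mathbf x-|\mathbf v|^2/2)=\Phi(\mathbf v^T\mathbf a)$. Differentiating at $\mathbf v=t\mathbf w$, with $d=\mathbf w^T\mathbf a$, yields

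$$\mathbb E\big[\mathbf x\,e^{ty-t^2/2}\big]=\Phi'(td)\,\mathbf a+t\,\Phi(td)\,\mathbf w.$$

The coefficient of $t^{k-1}$ shows that $\mathbb E[\mathrm{He}_{k-1}(y)\mathbf x]=\mu\mathbf a$, with $\mu=\kappa_kd^{k-1}$. The average over $n$ inputs is therefore $\mu\mathbf a+\boldsymbol\xi$, where $\boldsymbol\xi$ is centered with covariance at most $(C/n)I$.

Put $\tau_s=\gamma_s/q_s^{k-1}$, and give stage $s$ the length

$$n_s=\Big\lceil C_2\,\delta^{-3}\sqrt{\tau_s}\sum_r\sqrt{\tau_r}\Big\rceil,$$

where $C_2$ is a large constant. As $q_s\le\gamma_sc_1$, we have $n_s\ge\tau_s\ge1/c_1$, so the batches are admissible. As $q_s\ge c_1$, we have $\tau_s\le2^{k-1}\tau$. There are $O(L)$ stages, so the total length is

$$O\Big(\big(\textstyle\sum_s\sqrt{\tau_s}\big)^2\Big)=O(\tau L^2).\tag{6}$$

We show inductively that stage $s$ ends with $d^2\ge(1-\delta)q_s$. It starts with $d^2\ge q_s/4$, by Eq. 2 if $s=1$ and by induction otherwise.

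Let $G=\mathrm{diag}(\min(1,\gamma_sc_j))$ and $p=\mathbf a^TG\mathbf a$. The gains are nonincreasing in $j$, so Eq. 2 and summation by parts give $p\ge q_s\ge c_1$. Moreover,

$$|G\mathbf a|^2\le p,\qquad|G\mathbf a|^2\le\gamma_sc_1p\le\gamma_sp^2,\qquad\mathrm{tr}\,G^2\le\gamma_sq_s\le\gamma_sp.$$

By Markov's inequality, the bounds

$$|\mathbf a^TG\boldsymbol\xi|\le\tfrac\delta4|\mu|p,\qquad|G\boldsymbol\xi|\le\tfrac\delta4|\mu|\sqrt p$$

both hold except with probability

$$\frac{C\gamma_s}{n_s\mu^2\delta^2}\le\frac{C\tau_s}{n_s\delta^2}\le\frac{\delta\sqrt{\tau_s}}{\sum_r\sqrt{\tau_r}}.$$

When they hold, the normalized vector $G(\mu\mathbf a+\boldsymbol\xi)$ has squared overlap at least

$$p\Big(\frac{1-\delta/4}{1+\delta/4}\Big)^2\ge(1-\delta)q_s.$$

The failure probabilities sum to at most $\delta$. This proves Theorem 1(a).

### 4.3 One input at small overlap

Set $b=2(A+2)k+1$. In this section and the next,

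$$d^2\le D,\qquad 1/N\le D\le L^{-b}.$$

Let $\bar d=\sqrt{1-d^2}$ and $\mathbf e=(\mathbf a-d\mathbf w)/\bar d$. The components of $\mathbf x$ along $\mathbf w$ and $\mathbf e$ are

$$y=d\,l+\bar d\,g,\qquad z=\bar d\,l-d\,g,$$

with $g$ standard normal. All other components are independent standard normals. The pair $(y,z)$ is log-concave, and $\mathbb P(|y|>L)$ is negligible. Let $p(y)$ be the density of $y$.

**Lemma 4.** *There is a constant $r_0\in(0,1/8]$ such that, for $|y|\le L$ and complex $|\zeta|\le2r_0$,*

$$p(y)\,\mathbb E[e^{\zeta z}\mid y]=\varphi(y)\,e^{\zeta^2/2}\Big[1+O\big((|\zeta|+L\sqrt D)^k\big)\Big].\tag{7}$$

*Also $\mathbb E[z\mid y]=O((L\sqrt D)^{k-1})$. For real $|\zeta|\le r_0$, the conditional law of $z$ tilted by $e^{\zeta z}$ has variance in $[1/2,2]$.*

*Proof.* We have $\mathbb Ee^{\omega y+\zeta z}=e^{(\omega^2+\zeta^2)/2}\Phi(d\omega+\bar d\zeta)$. Fourier inversion along $\omega=y+i\xi$ expresses the left side of Eq. 7 as

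$$\varphi(y)\,e^{\zeta^2/2}\int\varphi(\xi)\,\Phi\big(d(y+i\xi)+\bar d\zeta\big)\,d\xi.$$

By Eq. 5, the integrand is $O(e^{-\xi^2/4})$, so the range $|\xi|>L$ is negligible. On the remaining range, the second part of Eq. 5 gives Eq. 7.

For small $r_0$, it follows that $\log\mathbb E[e^{\zeta z}\mid y]-\zeta^2/2$ is analytic and $O((|\zeta|+L\sqrt D)^k)$. Cauchy's estimate with radius $L\sqrt D$ bounds its first derivative at zero. With radius $r_0$, it bounds the second derivative on $[-r_0,r_0]$ by $O(r_0^{k-2})$, which is at most $1/2$ for small $r_0$. ∎

### 4.4 One batch is almost Gaussian

Write $Y=(y_1,\dots,y_n)$ and $\beta_t=f(y_t)/(\sum_rf(y_r)^2)^{1/2}$. If the denominator vanishes, let $\beta$ be any fixed unit vector. The Hebbian sum $\mathbf h$ is determined by $Y$ and

$$\mathbf v=\sum_t\beta_t(\mathbf x_t-y_t\mathbf w)\in\mathbf w^\perp.$$

Given $Y$, the component of $\mathbf v$ along $\mathbf e$ is $S=\sum_t\beta_tz_t$. Its other components are independent standard normals.

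**Lemma 5.** *Let $1/(2D)\le n\le2/D$. After a negligible change of the law of $(Y,S)$ in total variation,*

$$\mathrm{KL}\big(Y\,\|\,\mathcal N(0,I_n)\big)\le L^bD^{k-1},\qquad\chi^2\big(S\mid Y\,\|\,\mathcal N(0,1)\big)\le L^bD^{k-2}\ \text{ for every }Y.$$

*Proof.* Condition each $y_t$ on $[-L,L]$. By Eq. 7 with $\zeta=0$, its $\chi^2$ divergence from $\varphi$ is $O(L^{2k}D^k)$. Since $\mathrm{KL}\le\chi^2$ and KL is additive, the first bound follows.

Now $|f(y_t)|\le L^{A+1}$ and $\mathbb Ef(y_t)^2\ge3/4$. As $n\ge L^b/2$, Hoeffding's inequality gives $\sum_tf(y_t)^2\ge n/2$ except with negligible probability. On the exceptional event, replace $S$ by a standard normal. Otherwise,

$$\max_t|\beta_t|\le2L^{A+1}\sqrt D=o(1/L).$$

Fix such a $Y$ and let $M(\zeta)=\mathbb E[e^{\zeta S}\mid Y]$. Multiplying the estimates of Eq. 7 gives, for $|\zeta|\le2L$,

$$M(\zeta)=e^{\zeta^2/2}\big(1+O(\epsilon)\big),\qquad\epsilon=L^{(A+2)k}D^{k/2-1}\le L^{-1/2}.$$

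Taking $\zeta=\pm L$ shows that $\mathbb P(|S|>L\mid Y)$ is negligible. For $|s|\le L$, the density of $S$ is

$$\frac1{2\pi}\int M(s+i\xi)\,e^{-s(s+i\xi)}\,d\xi.$$

The range $|\xi|\le L$ contributes $\varphi(s)(1+O(\epsilon))$. The remainder is at most

$$C\varphi(s)\int_{|\xi|>L}\prod_t|\chi_t(\beta_t\xi)|\,d\xi,$$

where $\chi_t$ is the characteristic function of $z_t$ given $y_t$, tilted by $e^{s\beta_tz_t}$.

This tilted law is log-concave, with variance at least $1/2$ by Lemma 4. Its density has total variation at most $2\sqrt2$, so $|\chi_t(\xi)|\le3/|\xi|$. Every characteristic function satisfies $1-|\chi(2\xi)|^2\le4(1-|\chi(\xi)|^2)$. Using the first bound for $|\xi|\ge6$, and doubling smaller arguments into $[6,12)$, we get

$$|\chi_t(\xi)|^2\le(1+\xi^2/192)^{-1}\qquad\text{for all }\xi.$$

Because $\sum_t\beta_t^2=1$ and $|\beta_t|\le1/L$, concavity of the logarithm gives

$$\prod_t|\chi_t(\beta_t\xi)|\le\Big(1+\frac{\xi^2}{192L^2}\Big)^{-L^2/2}.$$

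This justifies the inversion, and its integral over $|\xi|>L$ is negligible. After conditioning $S$ on $[-L,L]$, its $\chi^2$ divergence is $O(\epsilon^2)\le L^bD^{k-2}$. ∎

### 4.5 Two information inequalities

The first inequality says that a deviation from normality is diluted when its direction is uncertain.

**Lemma 6.** *Let $(\mathbf e,\psi)$ be random. Suppose that either both are zero, or $\mathbf e$ is a unit vector and $1+\psi$ is a density relative to $\varphi$ with $\int\psi^2\varphi\le\eta$. Then the mixture with density $1+\mathbb E\,\psi(\mathbf e^T\mathbf v)$ relative to the standard Gaussian has $\chi^2$ divergence at most $\eta\,\|\mathbb E\,\mathbf e\mathbf e^T\|$.*

*Proof.* Expand $\psi=\sum_{j\ge1}\psi_j\mathrm{He}_j/\sqrt{j!}$. By Hermite orthogonality, the divergence is $\sum_j\|\mathbb E\,\psi_j\mathbf e^{\otimes j}\|_F^2$.

View a tensor $U$ of unit Frobenius norm as a matrix acting on its last index. Then $|\langle U,\mathbf e^{\otimes j}\rangle|\le|U\mathbf e|$ and $\mathbb E|U\mathbf e|^2\le\|\mathbb E\,\mathbf e\mathbf e^T\|$. By Cauchy–Schwarz, the $j$th term is at most $\mathbb E\psi_j^2\,\|\mathbb E\,\mathbf e\mathbf e^T\|$. Now sum over $j$. ∎

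From here on, $\mathbf a$ is the random-sign feature. The second inequality is a standard conversion of mutual information into overlap, as in [12].

**Lemma 7.** *Suppose $c_j\le\lambda$ on a set $E$. Let $\mathbf v_1,\dots,\mathbf v_m$ be unit vectors supported on $E$ that are functions of a random variable $Z$. Then*

$$\mathbb E\max_i(\mathbf v_i^T\mathbf a)^2\le4\lambda\,\big(I(\mathbf a_E;Z)+\log2m\big).$$

*Proof.* For fixed $\mathbf v$, the sum $\mathbf v^T\mathbf a$ is sub-Gaussian with variance proxy $\lambda$. Hence $\mathbb E\exp((\mathbf v^T\mathbf a)^2/4\lambda)\le\sqrt2$. Apply the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$. Take for $P$ the joint law of $(\mathbf a_E,Z)$, for $Q$ the product of its marginals, and $F=\max_i(\mathbf v_i^T\mathbf a)^2/4\lambda$. ∎

We combine Lemma 7 with the following consequence of Cauchy–Schwarz. For a unit vector $\mathbf v$ and any partition of the inputs into sets $E$,

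$$(\mathbf v^T\mathbf a)^2\le\sum_{E:\ \mathbf v_E\ne0}\big(\mathbf v_E^T\mathbf a/|\mathbf v_E|\big)^2.\tag{8}$$

The density of $l$ is at most one, so its entropy is nonnegative. Each raw input therefore carries at most $\mathrm{KL}(l\,\|\,\varphi)\le\frac12\log2\pi e$ nats about $\mathbf a$. Splitting the inputs at $c_j=1/\Gamma$ gives, for every estimator and every $\Gamma>0$,

$$\mathbb E(\hat{\mathbf w}^T\mathbf a)^2\le\sum_{c_j>1/\Gamma}c_j+\frac{C(T+1)}\Gamma.\tag{9}$$

### 4.6 Lower bound for batch learners

Let $\Gamma$ attain the maximum in Eq. 3, and put

$$u=c_1+q(\Gamma),\qquad D=L^5u,\qquad C_0=(b+5)k.$$

If $T=0$, the expected squared overlap is at most $c_1\le\theta$. If $T\ge1$ and $D>L^{-b}$, the hypothesis $T\le\tau/L^{C_0}$ implies $T\le\Gamma/L$. Eq. 9 then gives the claim for all estimators, because its first term is at most $q(\Gamma)\le\theta$.

It remains to treat $D\le L^{-b}$. The hypothesis now gives $TL^{b+2}D^{k-1}\le\Gamma$. We show that, with probability $1-o(1)$, the squared overlap never exceeds $D$.

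**Capping the overlap.** Conditioning on its private randomness, we may take the learner to be deterministic. Since $D\ge c_1$, every batch can be split into pieces of size between $1/(2D)$ and $2/D$. We reveal $(Y,\mathbf v)$ for each piece, which can only help the learner. There are at most $2TD$ pieces.

Define a modified experiment. If $(\mathbf w^T\mathbf a)^2\le D$, draw $(Y,\mathbf v)$ using the law of Lemma 5. Otherwise, draw a standard Gaussian on $\mathbb R^n\times\mathbf w^\perp$. Except with negligible probability, the two experiments can be coupled to agree until the learner first chooses weights of squared overlap above $D$.

Let $W$ be the largest squared overlap among all chosen weights and the final output. By Markov's inequality, it suffices to prove $\mathbb EW=o(D)$ in the modified experiment. Let $\mathcal H$ be the full history of that experiment.

**Shells of synapses.** Let $E_0=\{j:c_j>1/\Gamma\}$. For $i\ge1$, let

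$$\lambda_i=2^{1-i}/\Gamma,\qquad E_i=\{j:\lambda_i/2<c_j\le\lambda_i\}.$$

Write $J_i=E_0\cup\dots\cup E_i$ and $\rho_i=\sum_{j\in J_i}c_j$. Sums over $i$ run over the nonempty shells with $i\ge1$. Summing geometric series gives

$$\sum_i\lambda_i\le\min(2/\Gamma,\,4c_1),\qquad\sum_i\lambda_i\rho_i\le4\sum_jc_j\min(c_j,1/\Gamma)=\frac{4q(\Gamma)}\Gamma.$$

Define

$$I_i=I(\mathbf a_{J_i};\mathcal H),\qquad R_i=\mathbb E\,\big\|\mathbb E[\mathbf a\mathbf a^T\mid\mathbf a_{J_i},\mathcal H]\big\|,\qquad Q=\sum_i\lambda_iI_i.$$

All are finite. The number $R_i$ is the best expected squared overlap for an observer who knows the history and the signs in $J_i$.

**Information is limited by overlap.** The information $I_i$ is at most the expected KL divergence of the history, given $\mathbf a_{J_i}$, from the history under pure Gaussian input. We expand this divergence by the chain rule.

By convexity and Lemma 5, each $Y$ contributes at most $L^bD^{k-1}$. Given $\mathbf a_{J_i}$, the past and $Y$, the law of $\mathbf v$ is a mixture as in Lemma 6, with $\eta=L^bD^{k-2}$. Its direction $\mathbf e$ is either zero or the projection of $\mathbf a$ onto $\mathbf w^\perp$ divided by $\bar d\ge1/\sqrt2$. So $\mathbf v$ contributes at most

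$$2L^bD^{k-2}\,\big\|\mathbb E[\mathbf a\mathbf a^T\mid\mathbf a_{J_i},\text{past},Y]\big\|.$$

By Jensen's inequality, this norm has expectation at most $R_i$. Summing over at most $2TD$ pieces,

$$I_i\le4TL^bD^{k-1}(D+R_i)\le\frac\Gamma L\,(D+R_i).\tag{10}$$

**Overlap is limited by information.** Apply Eq. 8 to a top eigenvector of $\mathbb E[\mathbf a\mathbf a^T\mid\mathbf a_{J_i},\mathcal H]$, with the partition into $J_i$ and the later shells. The set $J_i$ contributes at most $\rho_i$. For $m>i$, independence of the signs gives

$$I(\mathbf a_{E_m};\mathbf a_{J_i},\mathcal H)=I(\mathbf a_{E_m};\mathcal H\mid\mathbf a_{J_i})\le I_m.$$

Lemma 7 therefore yields

$$R_i\le\rho_i+4\sum_{m>i}\lambda_m(I_m+1)\le\rho_i+4Q+16c_1.\tag{11}$$

**Closing the bounds.** Insert Eq. 11 into Eq. 10, multiply by $\lambda_i$ and sum. This gives

$$Q\le\frac{2D+4q(\Gamma)+8Q+32c_1}{L},$$

so $Q=O(D/L)$. Finally, apply Eq. 8 and Lemma 7 to the at most $T+1$ vectors chosen by the learner:

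$$\mathbb EW\le\rho_0+4Q+16c_1\log(2T+2)=O(uL+D/L)=o(D).$$

This proves Theorem 1(b) for batch learners.

### 4.7 Lower bound for online rules

Condition on $\mathbf a$ and on the initial weights. For a group $E$, write $n_E=|E|$, $\rho_E=|\mathbf a_E|^2$ and $d_E=\mathbf w_E^T\mathbf a$, with initial value $d_{E,0}$. The squared overlap of any unit combination of the groups is at most $d^2=\sum_Ed_E^2$.

**Lemma 8.** *Let $1/N\le D\le L^{-b}$ and $\gamma=TL^{2k}D^{k-1}$. With probability $1-o(1)$, at all times $t\le T$ up to and including the first at which $d^2>D$, every group satisfies*

$$d_E^2\le C\Big(d_{E,0}^2+\frac{L^2\rho_E}{n_E}+\frac{\gamma\rho_E^2}{n_E}\Big).$$

*Proof.* The bound is trivial for $n_E\le L^2$, so consider larger groups. Let $\mathbf w$ be a unit combination of the groups with overlap $d$, and define $y,z,\mathbf e$ as in Section 4.3. Given all group outputs, $z$ has its conditional law given $y$, because the remaining output directions are independent Gaussians.

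Let $\mathbf x_E^\perp$ be the part of $\mathbf x_E$ orthogonal to $\mathbf w_E$. Call a step *good* if it starts with $d^2\le D$, if $|y|\le L$, and if $|\mathbf x_E^\perp|^2\ge n_E/2$ in every large group. Given the first condition, the other two fail with negligible probability, since $\mathbf x_E^\perp$ has at least $n_E-2$ independent standard normal components.

Let $\xi=\mathbf a^T\mathbf x_E^\perp/\sqrt{\rho_E}$. Given the outputs, $\xi$ is $\sigma z$ plus an independent centered Gaussian of variance at most $1-\sigma^2$, where

$$\sigma=\frac{\rho_E-d_E^2}{\bar d\sqrt{\rho_E}}\le\min(1,2\sqrt{\rho_E}).$$

Put $m=\sqrt{\rho_E}\,L^kD^{(k-1)/2}\le1$. When $d^2\le D$ and $|y|\le L$, Lemma 4 bounds the conditional moment generating function by

$$\mathbb E\,e^{\zeta\xi}\le e^{|\zeta|m+\zeta^2}\qquad(|\zeta|\le r_0).$$

Set $Z=|d_E|\sqrt{n_E/(2\rho_E)}$. The updated weight is proportional to $\nu'\mathbf w_E+\eta_E\mathbf x_E^\perp$, where $\nu'=\nu_E+\eta_E\mathbf w_E^T\mathbf x$. On a good step, its squared norm before normalization is at least $\nu'^2+\eta_E^2n_E/2$. Hence the new value of $Z$ satisfies

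$$Z'\le\big|\sqrt{1-s^2}\,Z\pm s\,\xi\big|,$$

where $s\in[0,1]$ and the sign are determined by the past and the outputs. Conditionally on these,

$$\mathbb E[e^{r_0Z'};\text{good}]\le\exp\big(r_0(Z-s^2Z/2+sm+s^2)\big)+e^2.$$

Let $Z_*=4+Z_0+m\sqrt T$. For $Z\ge Z_*$,

$$-s^2Z/2+sm+s^2\le-s^2Z_*/4+sm\le m^2/Z_*.$$

For all $Z$, the conditional expectation is therefore at most $e^{r_0m^2/Z_*}e^{r_0Z}+2e^{r_0Z_*+2}$. Iterating, and using $Tm^2\le Z_*^2$,

$$\mathbb E[e^{r_0Z_t};\text{the first }t\text{ steps are good}]\le16(T+1)\,e^{2r_0Z_*}.$$

Markov's inequality and a union bound over times and groups give $Z_t\le2Z_*+CL$ with probability $1-o(1)$. Squaring gives the lemma. ∎

To finish Theorem 1(b), take $\Gamma$, $u$ and $D\le L^{-b}$ from Section 4.6, so that $\gamma\le\Gamma$. Every group has $d_E^2\le\rho_E$ and $\rho_E/n_E\le c_1$. Also,

$$\min\big(\rho_E,\ \Gamma\rho_E^2/n_E\big)\le4\sum_{j\in E}c_j\min(1,\Gamma c_j).$$

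Indeed, if entries above $1/\Gamma$ carry half of $\rho_E$, the first argument of the minimum obeys the bound. Otherwise the second does, by Cauchy–Schwarz on the smaller entries.

The initial $d^2$ has mean at most $L^2c_1$, so it is at most $L^3c_1$ with probability $1-o(1)$. Summing Lemma 8 over the groups gives $d^2\le CL^4u<D$. Thus, with probability $1-o(1)$, the level $D$ is never crossed. This completes Theorem 1.

### 4.8 Power-law envelopes

For $c_j\propto j^{-\alpha}$ we have $c_1\asymp N^{\alpha-1}$ and $c_1+\dots+c_n\asymp(n/N)^{1-\alpha}$.

If $\alpha\le1/2$, then $\gamma/(CN)\le q(\gamma)\le CL\gamma/N$ for $\gamma=O(N)$. Up to logarithms, the maximum in Eq. 3 is attained at $\gamma=Nc_1$ and equals $Nc_1^{2-k}$.

If $\alpha>1/2$, then $q(\gamma)\asymp\gamma c_1^2$ for $\gamma\le1/c_1$. For $1/c_1\le\gamma=O(N)$, splitting the sum at $c_j=1/\gamma$ gives

$$q(\gamma)\asymp(\gamma/N)^{(1-\alpha)/\alpha},\qquad\frac{\gamma}{q(\gamma)^{k-1}}\asymp N\,q(\gamma)^{\frac1{1-\alpha}-k}.$$

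The maximum is at $q\asymp c_1$ or $q\asymp1$, so $\tau\asymp N^{\max(k(1-\alpha),1)}$. For $\alpha>1-1/k$, the stage costs $\tau_s$ are bounded by a geometric sequence ending at $O(N)$, and Eq. 6 gives total time $O(N)$. This proves Corollary 2(a). Part (b) follows from Theorem 1(b), since $\theta$ and $\delta$ can be arbitrarily small.

For part (c), consider a single group $E$. If $\rho_E\le1/L$, the rule fails trivially. Otherwise $n_E\ge N^{1-o(1)}$. Let $v$ bound the expected initial squared overlap, and put $D=L^3(v+1/n_E)$. By Lemma 8, the level $D$ is crossed with probability $o(1)$ whenever

$$TL^{2k}D^{k-1}\le n_Ev.$$

We can take $v=c_1$ for arbitrary initial weights and $v=1/n_E$ for uniformly random ones. These choices give the two stated bounds.

### 4.9 Learners that see the raw inputs

For Proposition 3(a), apply Eq. 9 with $T+1\ll\Gamma\ll N$. Fewer than $\Gamma$ entries exceed $1/\Gamma$, so both terms vanish.

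Part (b) is the usual low-degree calculation for non-Gaussian components [13], with our prior on $\mathbf a$. Let $\hat l_j=\mathbb E\,\mathrm{He}_j(l)/\sqrt{j!}$, and let $\mathbf a'$ be an independent copy of $\mathbf a$. By Hermite orthogonality, the largest squared ratio of mean difference to Gaussian standard deviation at degree $\Delta$ is

$$\sum_{m=1}^\Delta\mathbb E(\mathbf a^T\mathbf a')^m\sum_{j_1+\dots+j_T=m}\ \prod_t\hat l_{j_t}^2.$$

Here $\hat l_j=0$ for $1\le j<k$, so the inner sum has at most $2^mT^{m/k}$ nonzero terms. The exponential tails of $l$ give $\hat l_j^2\le(Cj)^j$. With $\sigma^2=\sum_jc_j^2$, Khintchine's inequality gives $\mathbb E|\mathbf a^T\mathbf a'|^m\le(m\sigma^2)^{m/2}$. The total is therefore at most

$$\sum_{m\ge1}\big(C\Delta^{3/2}\sigma T^{1/k}\big)^m.$$

For $\alpha\ge1/2$ we have $\sigma=N^{\alpha-1+o(1)}$. The sum is $o(1)$ when $\Delta=N^{o(1)}$ and $T\le N^{k(1-\alpha)-\varepsilon}$, as claimed.
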